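\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\N{\mathbb N_0}
\def\st{\rm st}
\def\icx{\rm icx}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Stochastic Comparison Approach for Multi-Hop Channels with Correlated Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backlog and delay in a cascade of fading channels are commonly computed as if fading were independent across hops and time slots. We study in which direction this assumption errs, for jointly circular Gaussian channel coefficients, nondecreasing rate functions, and arrivals that are independent of the fading. For Rayleigh fading, the independent model bounds the distributions of end-to-end backlog and delay from above, for all arrivals and rate functions, if and only if no coefficient is correlated with a later coefficient of the same or a downstream hop. Time correlation at a single link, or at a last hop that fades independently of the others, increases the backlog in the increasing convex order for every Doppler spectrum. At any earlier hop it can decrease the mean backlog. For every space-time covariance with positive one-step prediction errors, the independent model becomes conservative when each average SNR is multiplied by the normalized prediction error. For Clarke's spectrum sampled at the Nyquist rate, with separable correlation across hops, the smallest such constant margin is $\pi/e$, or $0.63$~dB. The comparisons follow from one inequality for the expected dimension of a random subspace, and they extend to multi-antenna channels.
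\end{abstract}

\section{Introduction}

The backlog and delay of a flow on a wireless path depend on how fades line up along the path and over time. The marginal distribution of the signal-to-noise ratio (SNR) does not carry this information. Under the physical model of Rayleigh fading, the channel coefficients of all hops and time slots form a complex Gaussian vector, and the information resides in its covariance matrix.

Al-Zubaidy, Liebeherr, and Burchard \cite{ALB} developed a $(\min,\times)$ network calculus that works directly with fading distributions and yields end-to-end bounds for any number of hops. Their explicit results take the fading to be independent across hops and across slots. They describe the first assumption as an idealization. They remark that the second is justified for slots longer than the coherence time and gives optimistic bounds otherwise, and they leave the relaxation of both to future work. This raises a question that concerns every analysis or simulation of the independent model: what does it say about a network with correlated fading?

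For maxima of real Gaussian processes, such questions are answered by Slepian's inequality \cite{Slepian}. However, the capacity of a fading channel depends on the \emph{modulus} of a Gaussian variable, and the covariances carry phases. Interpolating between two covariance matrices then produces terms of either sign. In fact, the simplest case of our comparison is false for real Gaussian coefficients (see Sec.~\ref{sec:statement}).

In this paper, we compare the actual distributions of backlog and delay under correlated and independent fading. We allow any number of hops, any arrival process that is independent of the fading, and any nondecreasing, right-continuous map from SNR to rate. There are three results.
\begin{enumerate}
\item \emph{When independence is conservative} (Theorem~\ref{thm:series}). Suppose that no Rayleigh coefficient is correlated with a later coefficient of the same or a downstream hop. Then end-to-end backlog and delay are stochastically smaller than under independent fading. This covers arbitrary correlation between hops within a slot. The condition is also necessary if the comparison is to hold for all arrivals and rate functions.

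\item \emph{When independence is optimistic} (Theorem~\ref{thm:parallel}). At a single Rayleigh link, every correlation in time increases the backlog in the increasing convex order. The same holds at the last hop of a cascade, if it fades independently of the other hops. It fails at every other hop. The positive statement is a case of a comparison of maximum flows in networks of arbitrary topology.

\item \emph{The margin that makes independence safe} (Theorem~\ref{thm:margin}). A network with Rayleigh or Rician fading and any covariance with positive one-step prediction errors performs at least as well as an independent Rayleigh network whose mean power gains equal these errors. For stationary Rayleigh fading with separable covariance, no smaller constant margin suffices.
\end{enumerate}
Since these statements concern the distributions themselves, they transfer exact results and simulations of the independent model, as well as bounds. This distinguishes them from extensions of the union bound, which treat one term of the network convolution at a time.

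The main contribution is the inequality behind these results, Theorem~\ref{thm:main}. We express the performance of a network as the dimension of a subspace that depends on the channel gains. We then form a space of vector-valued polynomials in the channel coefficients, in which the exponents of the monomials play the role of the gains. The dimension of this space does not depend on the covariance, and counting it yields the performance under independent fading. Computing the same dimension as an integral bounds it by the performance under correlated fading.

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:comparison} proves the inequality, and Sec.~\ref{sec:performance} derives the network results. Sec.~\ref{sec:mimo} treats multiple antennas, and Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Time correlation of a fading channel is most often represented by a finite-state Markov chain; see the survey by Sadeghi et al.\ \cite{Sadeghi}. Fidler \cite{Fidler} brought such models into the network calculus. Wu and Negi \cite{WuNegi} introduced the effective capacity, which Wang, Wu, and Fan \cite{WWF} studied for a correlated Rayleigh link. It describes the asymptotic decay of the backlog distribution. For tandem networks, Bouillard \cite{Bouillard} and Ciucu and Mehri \cite{CiucuMehri} improve on union bounds for independent servers. Burchard, Liebeherr, and Ciucu \cite{BLC} showed that dependence between $N$ nodes can make delays grow as $N\log N$. Thus, some condition on the dependence is needed before an independent model can be trusted.

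Tepedelenlioglu, Rajan, and Zhang \cite{TRZ} use stochastic orders to compare fading distributions. The closest work on our question is by Sun and Jiang \cite{SunJiang}, who derive orderings of cumulative capacity and of delay decay rates from a supermodular ordering of the capacity process. We make no such dependence hypothesis, and we do not know whether Rayleigh fading with arbitrary covariance satisfies it. The idea that arcs in series complement each other in a flow network, while arcs in parallel substitute for each other, is due to Shapley \cite{Shapley}.

Among Gaussian inequalities, those of \v{S}id\'ak \cite{Sidak} and Royen \cite{Royen} bound the probability of an intersection of symmetric convex sets. The event that a backlog is small has a different shape, since it asks for gains to be large. Arias-de-Reyna \cite{Arias} proved a product inequality for moments of complex Gaussian variables, and Barthe and Cordero-Erausquin \cite{BCE} extended it to a correlation inequality for circularly symmetric plurisubharmonic functions. This class contains no nonconstant bounded functions, and hence no indicators of outage events. Ball's complex plank theorem \cite{Ball}, with the proof of Ortega-Moreno \cite{Ortega} and the extension by Glazyrin, Karasev, and Polyanskii \cite{GKP}, gives one point of a ball at which several affine forms are all large. The latter two works find this point by maximizing a product of powers of the forms. We use the linear span of many such products.

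Our proof takes place in the Bargmann--Fock space \cite{Bargmann}. It borrows the principle that the kernel of a space of polynomials with prescribed vanishing concentrates on a region whose volume matches the dimension of the space. This principle is developed in the work of Shiffman and Zelditch \cite{SZ}, Ross and Singer \cite{RS}, and Ross and Witt Nystr\"om \cite{RWN}. We prove the estimate that we need directly.

\section{Network Model with Correlated Fading}\label{sec:model}

\subsection{Traffic and Service}

We use the discrete-time fluid model of \cite{ALB}. A flow crosses $N$ work-conserving nodes with infinite buffers, which are empty at time $0$. An amount $a_i\ge0$ arrives in slot $i$, and the arrivals are independent of the fading. Hop $n$ has the channel coefficient $h_{n,i}\in\C$ and the power gain $X_{n,i}=|h_{n,i}|^2$, and it can transmit $c_{n,i}(X_{n,i})$ in slot $i$. The \emph{rate functions} $c_{n,i}:\R_+\to\R_+$ are nondecreasing and right-continuous. Examples are the capacity $\log(1+\bar\gamma x)$ and the step functions of adaptive modulation. With
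\[
A(\tau,t)=\sum_{i=\tau}^{t-1}a_i\,,\qquad S_n(\tau,t)=\sum_{i=\tau}^{t-1}c_{n,i}(X_{n,i})\,,
\]
the departures from the network are given by the convolution
\begin{equation}\label{eq:D}
D(0,t)=\min_{0\le u_0\le\dots\le u_N=t}\Big\{A(0,u_0)+\sum_{n=1}^N S_n(u_{n-1},u_n)\Big\}\,.
\end{equation}
The backlog is $B(t)=A(0,t)-D(0,t)$, and the delay is $W(t)=\inf\{w\ge0: D(0,t+w)\ge A(0,t)\}$.

We write $Y\le_{\st}Y'$ if $\Pr(Y>y)\le\Pr(Y'>y)$ for all $y$, and $Y\le_{\icx}Y'$ if $E[\psi(Y)]\le E[\psi(Y')]$ for all nondecreasing convex $\psi:\R\to\R$. Primes will denote quantities of a network with independent fading. If $D(0,t)\ge_{\st}D'(0,t)$ for all $t$ and all deterministic arrivals, then conditioning on the arrivals gives
\begin{equation}\label{eq:order}
B(t)\le_{\st}B'(t)\quad\text{and}\quad W(t)\le_{\st}W'(t)\qquad\text{for all } t\,.
\end{equation}

\subsection{Fading Model}

Over any finite horizon, the coefficients form a vector $h\sim\mathcal{CN}(\mu,\Sigma)$ in some $\C^d$. This means that $h=\mu+Hz$, where $HH^*=\Sigma$ and $z$ has the density $\pi^{-d}e^{-|z|^2}$. The matrix $\Sigma$ may be singular. By \emph{Rayleigh fading} we mean that $\mu=0$ and that $\Sigma$ has unit diagonal, with the average SNR absorbed into the rate functions. Each gain is then exponential with mean one.

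\subsection{Flows and Cuts}

Two of our results hold in a more general setting. A \emph{flow network} is a finite directed graph with a source and a sink. Each arc $e$ either has a constant capacity in $[0,\infty]$, or is a fading arc with capacity $c_e(X_e)$. A \emph{cut} is an inclusion-minimal set of arcs that meets every path from source to sink and contains no arc of infinite capacity. We assume that a cut exists. The maximum flow $F$ is the smallest total capacity of a cut.

The tandem is a flow network with vertices $(n,i)$ for $1\le n\le N$ and $0\le i<t$. An arc of capacity $a_i$ leads from the source to $(1,i)$. An arc of infinite capacity leads from $(n,i)$ to $(n,i+1)$. A fading arc leads from $(n,i)$ to $(n+1,i)$, where $(N+1,i)$ stands for the sink. When a cut is removed, the vertices of level $n$ that remain reachable form an interval $u_{n-1}\le i<t$. With $u_N=t$, the cut therefore contains the source arcs with $i<u_0$ and the fading arcs $(n,i)$ with $u_{n-1}\le i<u_n$. Replacing each $u_n$ by $\min_{m\ge n}u_m$ gives a subset of these arcs that still separates source and sink. Hence every cut corresponds to a term in Eq.~\eqref{eq:D}, and $F=D(0,t)$.

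\section{A Comparison Inequality for Gaussian Fading}\label{sec:comparison}

We now state and prove the inequality on which all network results rest.

\subsection{Statement of the Inequality}\label{sec:statement}

Let $h\sim\mathcal{CN}(\mu,\Sigma)$ in $\C^d$, and set $X_e=|h_e|^2$. Let $X'_1,\dots,X'_d$ be independent exponential variables with means $\lambda_1,\dots,\lambda_d>0$, and let $\Lambda$ be the diagonal matrix of these means. For an index set $J$, we denote principal submatrices by $\Sigma_J$ and $\Lambda_J$, and we use $\succeq$ for the semidefinite order.

A set $\Omega\subset\R_+^d$ is \emph{increasing} if $x\in\Omega$ and $y\ge x$ (coordinatewise) imply $y\in\Omega$. We call $\Omega$ \emph{admissible} if it is closed, increasing, and depends only on the coordinates in a set $J$ with
\begin{equation}\label{eq:adm}
\Sigma_J\succeq\Lambda_J\,.
\end{equation}
Different admissible sets may use different, overlapping sets $J$. No condition is imposed on $\Sigma$ as a whole.

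\begin{theorem}\label{thm:main}
Let $\Omega_1,\dots,\Omega_m$ be admissible, and let $K$ be a linear subspace of $\C^m$. For $x\in\R_+^d$ define
\[
K(x)=\{y\in K:\ y_j=0 \text{ for all $j$ with } x\notin\Omega_j\}\,.
\]
Then
\[
E[\dim K(X)]\ \ge\ E[\dim K(X')]\,.
\]
\end{theorem}

We will use two choices of $K$.

\begin{corollary}\label{cor:two}
Let $\Omega_1,\dots,\Omega_m$ be admissible.
\begin{itemize}
\item {\sc Intersections.} $\Pr(X\in\bigcap_j\Omega_j)\ge\Pr(X'\in\bigcap_j\Omega_j)$.
\item {\sc Ranks.} If $\Pr(X\in\Omega_j)=\Pr(X'\in\Omega_j)$ for every $j$, then for any vectors $v_1,\dots,v_m$ in a complex vector space,
\[
E\big[\rank\{v_j: X\in\Omega_j\}\big]\le E\big[\rank\{v_j: X'\in\Omega_j\}\big]\,.
\]
\end{itemize}
\end{corollary}

\begin{IEEEproof}
If $K$ is spanned by $(1,\dots,1)$, then $\dim K(x)$ is the indicator of $\bigcap_j\Omega_j$. If $K=\{y:\sum_j y_jv_j=0\}$, then
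\[
\dim K(x)=\#\{j:x\in\Omega_j\}-\rank\{v_j:x\in\Omega_j\}\,,
\]
and the first term has the same expectation for $X$ and $X'$.
\end{IEEEproof}

The proof must use the complex structure. To see this, let $z$ be a standard Gaussian vector in $\R^2$, and let $h_1,h_2,h_3$ be its components along the directions $0^\circ$, $60^\circ$, and $120^\circ$. Then $\min_e|h_e|\le|z|/2$, so all three moduli exceed $r$ with probability at most $e^{-2r^2}$. For independent real variables this probability is $e^{-(3/2+o(1))r^2}$, which is larger when $r$ is large.

\subsection{Polynomials in the Channel Coefficients}

For the rest of this section, we rescale the coordinates so that $\Lambda=I$. Suppose for now that $\Sigma$ is invertible. We regard $h(z)=\mu+Hz$ and $X_e(z)=|h_e(z)|^2$ as functions on $\C^d$, and write $h^\alpha=\prod_e h_e^{\alpha_e}$ for $\alpha\in\N^d$.

Fix an integer $k\ge2$. For an entire function $f$ of $r$ variables, let
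\[
\|f\|^2=(k/\pi)^r\int_{\C^r}|f(z)|^2e^{-k|z|^2}\,dz\,.
\]
The monomials $z^\beta$ are orthogonal, with $\|z^\beta\|^2=\beta!/k^{|\beta|}$. If the Taylor series of $f$ has only exponents in a set $U$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|f(z)|^2e^{-k|z|^2}\le\|f\|^2\sum_{\beta\in U}\prod_e e^{-k|z_e|^2}\frac{(k|z_e|^2)^{\beta_e}}{\beta_e!}\,.
\end{equation}
The sum is the probability that a vector of independent Poisson variables with means $k|z_e|^2$ lies in $U$. The next lemma shows that Eq.~\eqref{eq:CS} remains true in the correlated coordinates $h$, provided that $U$ constrains only a set of coordinates satisfying Eq.~\eqref{eq:adm}.

\begin{lemma}\label{lem:local}
Let $\Sigma_J\succeq I$, and let $U\subset\N^J$ be increasing. Let $p$ be a linear combination of polynomials $h^\alpha$ with $\alpha_J\in U$. Then, for every $z_0\in\C^d$,
\[
|p(z_0)|^2e^{-k|z_0|^2}\le\|p\|^2\,\Pr(\Pi_J\in U)\,,
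\]
where the $\Pi_e$ are independent Poisson variables with means $kX_e(z_0)$.
\end{lemma}

\begin{IEEEproof}
The shift $(\Theta_af)(z)=f(z+a)\,e^{-ka^*z-k|a|^2/2}$ satisfies
\begin{equation}\label{eq:shift}
|\Theta_af(z)|^2e^{-k|z|^2}=|f(z+a)|^2e^{-k|z+a|^2}\,,
\end{equation}
and therefore preserves the norm. Let $H_J$ consist of the rows of $H$ in $J$, and set $T=H_J^*\Sigma_J^{-1}$. Then $H_JT=I$ and $T^*T=\Sigma_J^{-1}\preceq I$. With $y=h_J(z_0)$, define
\[
f_1=\Theta_{z_0}p\,,\qquad f_2(w)=f_1(Tw)\quad(w\in\C^J)\,,\qquad f_3=\Theta_{-y}f_2\,.
\]

We first show that $\|f_2\|\le\|f_1\|$. Since $TT^*\preceq I$, there are independent vectors $w\sim\mathcal{CN}(0,I/k)$ and $\xi\sim\mathcal{CN}(0,(I-TT^*)/k)$, and $Tw+\xi\sim\mathcal{CN}(0,I/k)$. The law of $\xi$ is invariant under multiplication by $e^{i\theta}$, so the mean value property gives $f_1(Tw)=E[f_1(Tw+\xi)\mid w]$. By Jensen's inequality,
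\[
\|f_2\|^2=E|f_1(Tw)|^2\le E|f_1(Tw+\xi)|^2=\|f_1\|^2\,.
\]
It follows that $\|f_3\|\le\|p\|$.

Next, $f_3(v)$ equals $p(z_0+T(v-y))$ times the exponential of an affine function of $v$. Since $h_J(z_0+T(v-y))=v$, the function $f_3$ is a finite sum of monomials $v^\beta$ with $\beta\in U$, each multiplied by an entire function. As $U$ is increasing, all exponents in the Taylor series of $f_3$ lie in $U$. Finally, two applications of Eq.~\eqref{eq:shift} give
\[
|f_3(y)|^2e^{-k|y|^2}=|f_2(0)|^2=|p(z_0)|^2e^{-k|z_0|^2}\,.
\]
The claim follows from Eq.~\eqref{eq:CS}, applied to $f_3$ at the point $y$.
\end{IEEEproof}

\subsection{Counting Dimensions}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Write $\kappa(x)=\dim K(x)$. Since the sets $\Omega_j$ are closed, $\kappa$ is upper semicontinuous. Adding independent $\mathcal{CN}(0,\eps I)$ noise to $h$ preserves Eq.~\eqref{eq:adm}, and the resulting gains $X^\eps$ satisfy $\limsup_{\eps\to0}E[\kappa(X^\eps)]\le E[\kappa(X)]$. We may therefore assume that $\Sigma$ is invertible.

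For $\ell\ge0$, consider the space of $\C^m$-valued polynomials
\[
V_\ell=\operatorname{span}\{\,h^\alpha y\ :\ |\alpha|\le\ell,\ y\in K(\alpha/k)\,\}\,,
\]
with the norm $\|p\|^2=\sum_j\|p_j\|^2$. The polynomials $h^\alpha$ are linearly independent, because $h$ is an invertible affine map. Hence
\begin{equation}\label{eq:dim}
\dim V_\ell=\sum_{|\alpha|\le\ell}\kappa(\alpha/k)\,.
\end{equation}
Choose an orthonormal basis $p^{(1)},p^{(2)},\dots$ of $V_\ell$, and form the positive semidefinite $m\times m$ matrix
\[
R_\ell(z)=e^{-k|z|^2}\sum_b p^{(b)}(z)\,p^{(b)}(z)^*\,.
\]
Its range lies in $K$, and
\begin{equation}\label{eq:trace}
(k/\pi)^d\int\tr R_\ell(z)\,dz=\dim V_\ell\,.
\end{equation}
For a unit vector $y\in\C^m$,
\[
y^*R_\ell(z)y=e^{-k|z|^2}\max\{|y^*p(z)|^2:\ p\in V_\ell,\ \|p\|\le1\}\,.
\]
Here, $y^*p$ is a scalar polynomial of norm at most one. We bound it in two ways. First, it has degree at most $\ell$ in $z$, so Eq.~\eqref{eq:CS} gives
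\begin{equation}\label{eq:deg}
R_\ell(z)\preceq\Pr(\Pi_0\le\ell)\,I\,,
\end{equation}
where $\Pi_0$ is Poisson with mean $k|z|^2$. Second, the component $p_j$ involves only those $h^\alpha$ with $\alpha/k\in\Omega_j$, so Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:diag}
(R_\ell(z))_{jj}\le\Pr(\Pi/k\in\Omega_j)\,,
\end{equation}
where $\Pi=(\Pi_1,\dots,\Pi_d)$ has independent Poisson entries with means $kX_e(z)$.

We now average over the degree. Set $q=1-1/k$ and
\[
R^{(k)}(z)=\sum_{\ell\ge0}(1-q)q^\ell R_\ell(z)\,.
\]
This matrix has its range in $K$ and also satisfies Eq.~\eqref{eq:diag}. By Eq.~\eqref{eq:deg},
\begin{equation}\label{eq:gauss}
0\preceq R^{(k)}(z)\preceq E[q^{\Pi_0}]\,I=e^{-|z|^2}I\,.
\end{equation}
By Eqs.~\eqref{eq:dim} and~\eqref{eq:trace},
\begin{equation}\label{eq:count}
\pi^{-d}\int\tr R^{(k)}(z)\,dz=\sum_{\alpha\in\N^d}(1-q)^dq^{|\alpha|}\kappa(\alpha/k)=E[\kappa(G/k)]\,,
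\end{equation}
where $G$ has independent geometric entries.

It remains to let $k\to\infty$ in Eq.~\eqref{eq:count}. On the right, $G/k$ converges in distribution to $X'$. The bounded function $\kappa$ is continuous away from the boundaries of the $\Omega_j$. These boundaries have measure zero, since each meets every line in the direction $(1,\dots,1)$ at most once. Thus the right side tends to $E[\kappa(X')]$.

On the left, fix $z$ and let $R$ be any limit point of the matrices $R^{(k)}(z)$. We have $\Pi/k\to X(z)$ in probability. If $X(z)$ is outside the closed set $\Omega_j$, then Eq.~\eqref{eq:diag} forces $R_{jj}=0$, and so the $j$-th row of the positive semidefinite matrix $R$ vanishes. The range of $R$ therefore lies in $K(X(z))$. By Eq.~\eqref{eq:gauss}, its eigenvalues are at most $e^{-|z|^2}$. This shows that
\[
\limsup_{k\to\infty}\,\tr R^{(k)}(z)\le\kappa(X(z))\,e^{-|z|^2}\,.
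\]
Since $\tr R^{(k)}(z)\le me^{-|z|^2}$, Fatou's lemma bounds the upper limit of the left side of Eq.~\eqref{eq:count} by $E[\kappa(X)]$.
\end{IEEEproof}

\section{Network Performance of Correlated Rayleigh Channels}\label{sec:performance}

We now apply the two parts of Corollary~\ref{cor:two} to networks. In each comparison, both networks have the same arrivals and the same rate functions.

\subsection{Correlation Between Channels in Series}

\begin{theorem}\label{thm:series}
Consider Rayleigh fading, and let primes refer to independent Rayleigh fading.
\begin{itemize}
\item[(a)] In any flow network, if the coefficients within each cut are uncorrelated, then $F\ge_{\st}F'$.
\item[(b)] In the tandem, Eq.~\eqref{eq:order} holds for all arrivals and all rate functions if and only if
\begin{equation}\label{eq:cond}
E\big[h_{n,i}\overline{h_{n',i'}}\big]=0\qquad\text{whenever } n\le n' \text{ and } i<i'\,.
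\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) The event $\{F\ge x\}$ is the intersection, over all cuts, of the events that the cut has capacity at least $x$. Each of these is increasing in the gains, and is closed because rate functions are upper semicontinuous. It depends on a set $J$ of fading arcs with $\Sigma_J=I$. The first part of Corollary~\ref{cor:two} applies with $\Lambda=I$.

(b) Any two channels in a term of Eq.~\eqref{eq:D} can be labeled so that $n\le n'$ and $i<i'$. Thus Eq.~\eqref{eq:cond} implies the hypothesis of (a), and Eq.~\eqref{eq:order} follows.

Conversely, suppose that such a pair has covariance $r\ne0$. Let one unit of traffic arrive in slot $i$, and none in other slots. Give the two channels the rate function $\mathbf 1\{x\ge\eps\}$. Give hop $n'$ the rate $0$ in the slots strictly between $i$ and $i'$, and set all other rates to $1$. If $X_{n,i}\ge\eps$, the traffic departs in slot $i$. Otherwise it cannot pass hop $n'$ before slot $i'$, and it departs in that slot exactly when $X_{n',i'}\ge\eps$. Therefore
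\[
\Pr(B(i'+1)>0)=\Pr(X_{n,i}<\eps,\ X_{n',i'}<\eps)\,.
\]
As $\eps\to0$, this is asymptotic to $\eps^2/(1-|r|^2)$ if $|r|<1$, and to $\eps$ if $|r|=1$. Under independence it is asymptotic to $\eps^2$, so Eq.~\eqref{eq:order} fails.
\end{IEEEproof}

In particular, when slots are independent, the assumption of independent hops in \cite{ALB} describes the worst case among all covariances between hops. Eq.~\eqref{eq:cond} also permits correlation across slots, such as a fade that moves along the path against the direction of the traffic.

\subsection{Correlation in Time}

The transmissions of the last hop in different slots are parallel arcs into the sink. For such arcs, correlation acts in the opposite direction.

\begin{theorem}\label{thm:parallel}
Consider Rayleigh fading.
\begin{itemize}
\item[(a)] In a flow network whose fading arcs all end at the sink, let the covariance be arbitrary, and let $F'$ refer to independent fading. Then
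\[
E[\min(F,x)]\le E[\min(F',x)]\qquad\text{for all } x\ge0\,.
\]
\item[(b)] In the tandem, let the coefficients of hop $N$ have an arbitrary covariance and be independent of those of the other hops. Let $B'$ be the backlog when they are replaced by independent coefficients. Then $B'(t)\le_{\icx}B(t)$ for all $t$.
\item[(c)] Statement (b) is false if hop $N$ is replaced by any hop $n<N$. In this case, $E[B(t)]<E[B'(t)]$ is possible.
\end{itemize}
\end{theorem}

The proof uses the theorem that gammoids are representable over $\C$ \cite{Mason,Lindstrom}. Applied to a line graph, it reads as follows. \emph{In a directed graph with unit capacities and no arcs leaving the sink, one can assign a complex vector $v_j$ to each arc $j$ entering the sink, such that for every set $S$ of these arcs, the maximum flow that enters the sink only through $S$ equals $\rank\{v_j:j\in S\}$.}

\begin{IEEEproof}
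(a) Delete all arcs that leave the sink, and attach a new source to the old one by an arc of capacity $x$. The maximum flow becomes $\min(F,x)$. It is unchanged when all capacities are truncated at $x$. Rounding them down to multiples of $\delta>0$ changes it by at most $\delta$ times the number of arcs, and preserves monotonicity and right-continuity. By rescaling and letting $\delta\to0$, it suffices to prove $E[F]\le E[F']$ for bounded integer capacities.

Split every arc into parallel unit arcs. The $l$-th copy of a fading arc $e$ is present when $c_e(X_e)\ge l$. Copies of the other arcs are always present. In this way, each unit arc $j$ entering the sink is present on a closed increasing set $\Omega_j$ that depends on at most one gain. These sets are admissible for $\Lambda=I$, and each has the same probability in both models. By the representation above,
\[
F=\rank\{v_j:X\in\Omega_j\}\,.
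\]
The claim now follows from the second part of Corollary~\ref{cor:two}.

(b) Condition on the arrivals and on hops $1,\dots,N-1$. The remaining fading arcs all end at the sink. For $b\in\R$ and $x=A(0,t)-b$,
\[
[B(t)-b]_+=x-\min(D(0,t),x)\,.
\]
Part (a), which is trivial for $x<0$, gives $E[B(t)-b]_+\ge E[B'(t)-b]_+$. These inequalities for all $b$ are equivalent to $B'(t)\le_{\icx}B(t)$.

(c) Take $t=3$ and constant arrivals $a_i=\rho>0$. Hops with the constant rate $3\rho$ hold no traffic, so it suffices to treat the first of two hops. Let $C_{1,i}=\log(1+\bar\gamma X_{1,i})$ and $C_{2,i}=\log(1+X_{2,i})$. Let $h_{1,0}=h_{1,2}$, and let all coefficients be otherwise independent. By Eq.~\eqref{eq:D},
\[
B(3)=\max_{0\le u_0\le u_1\le3}\Big\{\sum_{u_0\le i<u_1}(\rho-C_{1,i})+\sum_{u_1\le i<3}(\rho-C_{2,i})\Big\}\in[0,3\rho]\,.
\]
A value $C_{1,i}\ge3\rho$ acts like an infinite capacity. Let $b_*$ be the backlog when all three $C_{1,i}$ are infinite. Let $b_i(c)\ge b_*$ be the backlog when $C_{1,i}=c$ and the other two are infinite. A term that contains both $C_{1,0}$ and $C_{1,2}$ also contains $C_{1,1}$. Hence, if $C_{1,1}\ge3\rho$ and $C_{1,0}=C_{1,2}=c$, the backlog is $\max(b_0(c),b_2(c))$.

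On $[0,3\rho]$, each $C_{1,i}$ has the density $e^c/\bar\gamma+O(\bar\gamma^{-2})$. Expanding both means to first order in $1/\bar\gamma$, we obtain
\[
E[B'(3)]-E[B(3)]=\frac1{\bar\gamma}\int_0^{3\rho}E\big[\min(b_0(c),b_2(c))-b_*\big]e^c\,dc+O(\bar\gamma^{-2})\,.
\]
If $c<\rho/2$ and all $C_{2,i}$ lie in $(5\rho/6,\rho)$, then $b_*<\rho/2<\min(b_0(c),b_2(c))$. The integral is thus positive, and so is the difference for large $\bar\gamma$.
\end{IEEEproof}

For $N=1$, part (b) confirms the remark in \cite{ALB} that independent slots are optimistic, for the actual backlog and for every Doppler spectrum. Part (c) shows that the remark does not carry over to the actual backlog of a cascade at finite times.

Part (a) places no restriction on the network in front of the fading arcs. Finite buffers can be modeled by storage arcs of finite capacity, and deadlines by connecting each arrival only to the slots in which it may be sent. For any such constraints, the largest amount of traffic that can be delivered over a Rayleigh link has the highest mean when the slots fade independently.

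\subsection{Arbitrary Correlation in Space and Time}

When Eq.~\eqref{eq:cond} fails, the independent model needs a margin. Let
\[
\sigma^2_{n,i}=\operatorname{Var}\big(h_{n,i}\,\big|\,h_{n',j}:\ 1\le n'\le N,\ 0\le j<i\big)
\]
be the one-step prediction error, which is nonrandom. We call Rayleigh fading \emph{separable} if $E[h_{n,i}\overline{h_{n',j}}]=Q_{nn'}\,r(i-j)$, where $Q$ is any correlation matrix and $r$ is a stationary autocorrelation function. Let $f$ be the density of the absolutely continuous part of the spectrum of $r$, and set
\begin{equation}\label{eq:szego}
\sigma^2=\exp\int_{-1/2}^{1/2}\log f(\nu)\,d\nu\,.
\end{equation}
By the Szeg\H{o}--Kolmogorov theorem \cite{GS}, the error of predicting a process with autocorrelation $r$ from its last $i$ values decreases to $\sigma^2$ as $i\to\infty$.

\begin{theorem}\label{thm:margin}
Consider the tandem, and let primes refer to independent exponential gains with means $\lambda_{n,i}>0$.
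\begin{itemize}
\item[(a)] For any mean $\mu$ and any covariance $\Sigma$, if $\lambda_{n,i}\le\sigma^2_{n,i}$ for all $n$ and $i$, then Eq.~\eqref{eq:order} holds.
\item[(b)] For separable Rayleigh fading with $\sigma^2>0$ and a constant $\lambda_{n,i}=\lambda$, Eq.~\eqref{eq:order} holds if $\lambda\le\sigma^2$. If $\lambda>\sigma^2$, it fails for the rate function $\log(1+\bar\gamma x)$ and some arrivals, for every $N$, $Q$, and $\bar\gamma>0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Fix $t$, $x$, and the arrivals, and take $X'$ independent of $h$. Let $D^{(i)}$ be the value of Eq.~\eqref{eq:D} with the gains $X$ in the slots before $i$ and the gains $X'$ from slot $i$ on. Then $D^{(0)}=D'(0,t)$ and $D^{(t)}=D(0,t)$.

To compare $D^{(i+1)}$ with $D^{(i)}$, condition on $h$ in the slots before $i$ and on $X'$ in the slots after $i$. Each term of Eq.~\eqref{eq:D} contains at most one channel of slot $i$. The event that the minimum is at least $x$ is therefore an intersection of closed increasing sets, each depending on at most one gain of that slot. Conditionally, $(h_{n,i})_n$ is circular Gaussian about some mean, with variances $\sigma^2_{n,i}\ge\lambda_{n,i}$. The sets are thus admissible, and Corollary~\ref{cor:two} gives $\Pr(D^{(i+1)}\ge x)\ge\Pr(D^{(i)}\ge x)$. Iterating over $i$ yields $D(0,t)\ge_{\st}D'(0,t)$.

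(b) By separability, the residual of predicting $h_{n,i}$ from the past of hop $n$ is uncorrelated with the past of every hop. Hence $\sigma^2_{n,i}$ equals the single-hop prediction error, which is at least $\sigma^2$, and (a) applies for $\lambda\le\sigma^2$.

For the converse, let $a_0=1$ be the only arrival, and let $0<\eps<1$. The set
\[
O_\eps=\Big\{y\in\C^t:\ \sum_i\log(1+\bar\gamma|y_i|^2)<\eps\Big\}
\]
shrinks to the origin as $\eps\to0$. Let $\Sigma_t$ be the covariance of the first $t$ coefficients of one hop. Since $D(0,t)\le S_1(0,t)$,
\[
\Pr(D(0,t)<\eps)\ge(1+o(1))\,\frac{\operatorname{vol}(O_\eps)}{\pi^t\det\Sigma_t}\,.
\]
Only the terms of Eq.~\eqref{eq:D} with $u_0=0$ can be below $\eps$, so the union bound gives
\[
\Pr(D'(0,t)<\eps)\le\binom{N-1+t}{t}\frac{\operatorname{vol}(O_\eps)}{\pi^t\lambda^t}\,.
\]
Thus Eq.~\eqref{eq:order} requires $\lambda^t\le\binom{N-1+t}{t}\det\Sigma_t$ for every $t$. As $\det\Sigma_t=\prod_{i<t}\sigma^2_{1,i}$, taking $t$-th roots and letting $t\to\infty$ gives $\lambda\le\sigma^2$.
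\end{IEEEproof}

\subsection{Slow Fading and Numerical Examples}

For a band-limited process sampled above the Nyquist rate, $\sigma^2$ vanishes. We can still compare with an independent model if we give that model longer slots and use a weaker order.

\begin{corollary}\label{cor:block}
Consider separable Rayleigh fading, constant arrivals $a_i=\rho$, and rate functions $c_n$ that do not depend on the slot. Fix an integer $L\ge1$, and suppose that Eq.~\eqref{eq:szego} gives a value $\lambda>0$ for the subsampled autocorrelation $j\mapsto r(Lj)$. Let $B'$ be the backlog of a tandem with arrivals $\rho L$ per slot, rate functions $Lc_n$, and independent exponential gains with mean $\lambda$. Then, for all $t$ and all nondecreasing convex $\psi$,
\[
E[\psi(B(t))]\le\sup_{j\ge0}E[\psi(\rho L+B'(j))]\,.
\]
\end{corollary}

\begin{IEEEproof}
For $0\le l<L$, let $B_l(t)$ be the backlog when hop $n$ offers $Lc_n(X_{n,i})$ in the slots $i\equiv l\pmod L$ and nothing in the other slots. The original capacities are the average of these over $l$. By Eq.~\eqref{eq:D}, the backlog is convex in the capacities, so
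\[
\psi(B(t))\le\frac1L\sum_{l=0}^{L-1}\psi(B_l(t))\,.
\]
Observed at its service slots, system $l$ is a tandem with the subsampled fading, rate functions $Lc_n$, and arrivals of at most $\rho L$ per slot. At most $\rho L$ more arrives after its last service slot. Since the backlog is nondecreasing in the arrivals, Theorem~\ref{thm:margin} gives $B_l(t)\le_{\st}\rho L+B'(j)$, where $j$ is the number of service slots before $t$.
\end{IEEEproof}

As an example, take Clarke's model \cite{Clarke} with maximal Doppler shift $f_d$, sampled at intervals of $1/(2f_d)$. Its spectral density is $f(\nu)=\frac2\pi(1-4\nu^2)^{-1/2}$, and
\[
\log\sigma^2=\log\frac2\pi-\frac12\int_0^1\log(1-x^2)\,dx=1-\log\pi\,.
\]
By Theorem~\ref{thm:margin}, the independent model is conservative once its average SNR is reduced by the factor $e/\pi$, that is, by $0.63$~dB. This margin does not grow with $N$ or depend on $Q$, and it cannot be lowered. For Gauss--Markov fading with $r(i)=a^{|i|}$, we have $\sigma^2=1-a^2$. The margin is $0.41$~dB for $a=0.3$ and $1.25$~dB for $a=0.5$.

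If Clarke's model is sampled $L$ times faster, Corollary~\ref{cor:block} applies with $\lambda=e/\pi$. For the rate function $\log(1+\bar\gamma x)$, set $\gamma_0=e\bar\gamma/\pi$ and
\[
V(s)=e^{s\rho L}\,e^{1/\gamma_0}\gamma_0^{-sL}\,\Gamma(1-sL,1/\gamma_0)\,,
\]
where $\Gamma$ is the upper incomplete Gamma function. The analysis in \cite[Sec.~V]{ALB} gives $E[e^{sB'(j)}]\le(1-V(s))^{-N}$ for all $s>0$ with $V(s)<1$. For these $s$, the correlated network therefore satisfies
\[
\Pr(B(t)>b)\le\frac{e^{-s(b-\rho L)}}{(1-V(s))^N}\,.
\]

\section{Fading Channels With Multiple Antennas}\label{sec:mimo}

Now let each coefficient $h_e$ be a matrix, and let $X_e$ be the vector of its squared singular values in decreasing order. Rate functions are taken to be upper semicontinuous and coordinatewise nondecreasing in $X_e$. This includes the capacity $\log\det(I+\bar\gamma h_eh_e^*)$. Matrices with one row give Nakagami fading with integer parameter. In the independent model, all entries of all matrices $h'_e$ are independent, and those of $h_e'$ are $\mathcal{CN}(0,\lambda_e)$. In Eq.~\eqref{eq:adm}, $\Sigma_J$ and $\Lambda_J$ now denote the covariances of all entries of $(h_e)_{e\in J}$ and $(h'_e)_{e\in J}$.

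\begin{theorem}\label{thm:mimo}
Theorem~\ref{thm:main} holds for matrix coefficients. If each matrix has i.i.d.\ $\mathcal{CN}(0,1)$ entries, then Theorem~\ref{thm:series}(a), the sufficiency in Theorem~\ref{thm:series}(b), and Theorem~\ref{thm:parallel}(a),(b) hold as well, where two matrices are uncorrelated if all their entries are. Theorem~\ref{thm:margin}(a) holds with $\sigma^2_{n,i}$ defined as the smallest eigenvalue of the conditional covariance of the entries of $h_{n,i}$.
\end{theorem}

\begin{IEEEproof}
We use four known facts about polynomials in the entries of an $r_1\times r_2$ matrix $y$ with squared singular values $x$.
\begin{enumerate}
\item They form an orthogonal direct sum of spaces $P_\beta$, indexed by the partitions $\beta$ with at most $\min(r_1,r_2)$ parts. The elements of $P_\beta$ are homogeneous of degree $|\beta|$ \cite{FK}.
\item The ideal generated by $P_\beta$ is the sum of the $P_{\beta'}$ with $\beta'\ge\beta$ coordinatewise \cite{DEP}.
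\item For an orthonormal basis $(f_b)$ of $P_\beta$,
\[
\omega_k(\beta|y):=e^{-k|y|^2}\sum_b|f_b(y)|^2=e^{-k|y|^2}\frac{n_\beta\,s_\beta(kx)}{|\beta|!}\,,
\]
where $s_\beta$ is the Schur polynomial and $n_\beta$ is the number of standard tableaux of shape $\beta$ \cite{FK}.
\item The $\omega_k(\cdot|y)$ are probability distributions, under which $\beta/k\to x$ in probability as $k\to\infty$. This is the spectrum estimation theorem of Keyl and Werner \cite{KW}, with a Poisson number $|\beta|$ of samples of mean $k|y|^2$.
\end{enumerate}
For a tuple $\alpha$ of partitions, let $P_\alpha$ be the tensor product of the $P_{\alpha_e}$, and let $\omega_k(\alpha|\cdot)$ be the product of the corresponding weights. In Sec.~\ref{sec:comparison}, replace the monomial $h^\alpha$ by the space of all $f(h)$ with $f\in P_\alpha$, and let $d$ be the total number of entries.

In the proof of Lemma~\ref{lem:local}, fact 2 shows that $f_3$ has components only in the $P_\beta$ with $\beta\in U$. By fact 3 and the Cauchy--Schwarz inequality, the lemma holds with $\Pi$ distributed according to $\omega_k(\cdot|h(z_0))$. By fact 4, we again have $\Pi/k\to X(z_0)$.

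In Eq.~\eqref{eq:dim}, each term acquires the factor $\dim P_\alpha$, while Eqs.~\eqref{eq:deg} and~\eqref{eq:gauss} are unchanged. So Eq.~\eqref{eq:count} holds with
\[
\Pr(G=\alpha)=k^{-d}q^{|\alpha|}\dim P_\alpha=E[\omega_{k-1}(\alpha|h')]\,.
\]
The second equality follows by integrating the identity $\omega_{k-1}(\alpha|y)\,e^{-|y|^2}=q^{|\alpha|}\omega_k(\alpha|y)$ over $y$. By fact 4, $G/k$ converges in distribution to $X'$. Since $X'$ has a density, the limit argument is as before. This proves Theorem~\ref{thm:main}, and hence Corollary~\ref{cor:two}, for matrices. The proofs of the network statements then apply without change.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have compared cascades of correlated Gaussian fading channels with the independent model that underlies the bounds of \cite{ALB}. For Rayleigh fading, the independent model is conservative for all arrivals and rate functions exactly when the coefficients that share a term of the network convolution are uncorrelated. It is optimistic about the backlog, in the increasing convex order, when it ignores time correlation at a last hop that fades independently of the others. Whenever the prediction errors are positive, they provide an SNR margin that makes it conservative.

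Two questions remain open. We do not know whether the rank inequality of Corollary~\ref{cor:two} holds for matroids that are not representable over $\C$, which would yield a comparison in the supermodular order. Also, our model excludes interference between hops, under which a rate decreases in some of the gains.

\end{document}
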